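\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the Two Families: Memory-Restricted Streaming PCA with\\
Minimax Sample Complexity at Every Rank and Confidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

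\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, how many samples it takes to find the top-$k$ principal subspace of
$d$-dimensional data in one pass with $\cO(kd)$ memory. For data in the unit ball, with $k$-th eigenvalue $\lambda$ and
eigengap $\Delta$, we give an algorithm whose spectral error, with probability $1-\delta$, stays below $\rho$ forever after
\[
\cO\left(\frac{\lambda}{\Delta^2}\left(\log\min\Big\{d,\frac1\lambda\Big\}+\frac{\log(2k/\delta)}{\rho}\right)\right)
\]
samples. Its only parameters are $k$ and $\delta$. When $d\ge 2k$, $k\lambda\le 1/2$ and $\Delta\le\lambda/2$, we prove a
matching lower bound for all estimators, including those with unlimited memory. Earlier bounds on this error lose
polynomial factors in $k$ as well as logarithmic ones. We also show that no better analysis of the two classical families
can give our bound. On one fixed distribution, Oja's algorithm and the block power method need $\Omega(\log^2(1/\delta))$
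samples under every predetermined schedule, whereas our algorithm needs $\cO(\log(1/\delta))$.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) asks for the span of the $k$ leading eigenvectors of a $d\times d$ covariance matrix.
When the data arrive as a stream and $d$ is large, neither the data nor their empirical covariance can be kept, and one
would like to use only the $\cO(kd)$ numbers that the answer itself occupies. This paper asks whether that restriction
costs any samples in the worst case. We work in the model of \citet{LLL16}. The data are independent and lie in the unit
ball, an estimate is judged by its spectral error (the squared sine of the largest principal angle), and the algorithm
must keep improving without being told an error goal. Below, $\lambda$ is the $k$-th eigenvalue, $\Delta$ the gap beneath
it, $\rho$ the error and $\delta$ the failure probability.

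\citet{LLL16} studied the two classical families of algorithms for this problem. For the stochastic gradient method of
\citet{OK85}, they extended the rank-one analysis of \citet{BDF13} to every $k$: the error stays below $\rho$ after
$(2^{1/\Delta}kd)^{\cO(1)}+\cO(k\log(1/\rho)/(\rho\Delta^3))$ samples. For the block power method \citep{MCJ13,HP14},
they let the blocks grow, which gives $\tilde\cO(\lambda(kd+1/\rho)/\Delta^3)$ samples and turns the factor
$\log(1/\rho)$ into $\log\log(1/\rho)$. Here $\tilde\cO$ hides logarithmic factors.

Most later progress concerns the first family. \citet{JJKNS16} matched the matrix Bernstein bound for $k=1$. For general
$k$, \citet{AL17} showed that a variant of Oja's algorithm needs $\tilde\cO(\Lambda/(\Delta^2\rho))$ samples, even for
the Frobenius error, where $\Lambda\ge k\lambda$ is the sum of the top $k$ eigenvalues. They also proved a lower bound of
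$\Omega(k\lambda/(\Delta^2\rho))$ for that error. \citet{HNW21} allowed updates of any rank, with a bound that reads
$\tilde\cO((k/\delta^2+1/\rho)/\Delta^2)$ in the present model. Time-uniform bounds for Oja's algorithm were given by
\citet{CSWY20}, who obtained a $\log\log n$ factor from a warm start, and by \citet{PRS25}. For sub-Gaussian data,
\citet{Liang21} and \citet{XL26} found sharp or nearly sharp rates, valid after a burn-in period. \citet{PRS26} used
averaging to get the right first-order term without knowing the gap. Their burn-in is more than quadratic in $k/\Delta$,
and they store $\Theta(\log(1/\delta))$ candidate subspaces. \citet{GKTY26} gave nearly optimal gap-free rates for $k=1$,
paying polylogarithmic factors in both samples and memory for high confidence.

None of these results identifies the sample complexity of the problem. The hard part is the start. Small steps are
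reliable in all $k$ directions at once, but they escape slowly from a random initial point. Large steps escape quickly,
but at any given time some direction may be wrong. The usual compromise multiplies the logarithms of $d$, $k$ and
$1/\delta$, whereas the lower bound only adds them.

We close this gap. In Section~\ref{sec:alg} we give an algorithm that needs no knowledge of the spectrum and attains the
bound in the abstract for every $k$. In Section~\ref{sec:lower} we prove that each term of the bound is necessary, even
without a memory restriction. In Section~\ref{sec:cmp} we prove that neither classical family can attain it.

\section{Preliminaries}\label{sec:pre}

The constants in $\cO(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal, and logarithms are natural. We write
$\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite
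order. Memory is counted in real numbers, and a QR or singular value decomposition of a $d\times\cO(k)$ matrix is counted
as $\cO(k^2d)$ operations.

\begin{assumption}\label{as:A}
The points $\bx_1,\bx_2,\dots\in\R^d$ are independent and identically distributed, with mean zero and $\|\bx_n\|\le1$.
Their covariance matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and $\lambda_k>\lambda_{k+1}$.
\end{assumption}

Throughout, we set
\[
\lambda=\lambda_k,\qquad \hat\lambda=\lambda_{k+1},\qquad \Delta=\lambda-\hat\lambda,\qquad
\tau=\lambda/\Delta^2,\qquad r=\min\{d,1/\lambda\}.
\]
Since $\tr A\le1$, we have $\lambda\le1/k$ and $k\le r$. Let $U\in\R^{d\times k}$ hold the top $k$ eigenvectors. For
$Q\in\R^{d\times k}$ with orthonormal columns, let $\sin(U,Q)=\|(I-UU^\top)Q\|=\|UU^\top-QQ^\top\|$, which is a metric on
subspaces. If $Q_n$ is the estimate held after $n$ samples, its spectral error is $\Phi_n=\sin(U,Q_n)^2$.

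We need the following form of the intrinsic-dimension Bernstein inequality, which we derive from
\citet[Theorem~7.3.1]{Tropp15} in Appendix~\ref{app:bern}.

\begin{lemma}\label{lem:bern}
Let $X_1,\dots,X_m$ be independent copies of a mean-zero matrix $X$. Suppose that $\|X\|\le2\sigma$,
$\|\E XX^\top\|\le\sigma$, $\|\E X^\top X\|\le\sigma$ and $\E\|X\|_F^2\le D\sigma$, where $\sigma>0$ and $D\ge1$. Then for
$0<t\le2$,
\[
\Pr\Big[\Big\|\frac1m\sum_{i}X_i\Big\|\ge t\Big]\le 12D\,e^{-mt^2/(5\sigma)}.
\]
\end{lemma}

\section{Window-Based Power Method}\label{sec:alg}

A \emph{window} is a pair $(\theta,\theta')$ with $0\le\theta<\theta'\le1$. For a window we write
$\tau'=\theta'/(\theta'-\theta)^2$ and $r'=\min\{d,1/\theta'\}$. Our algorithm, called WPCA, uses two subroutines, which
are specified in Subsection~\ref{sec:pf}. The \emph{filter} of a window turns $\Theta(\tau')$ samples into a random matrix
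of norm at most one, whose mean separates the eigenvalues below the window from those above it. The procedure
\textsc{Probe} counts the eigenvalues above a window, and it also returns a rough estimate of $U$ when the window lies in
the eigengap. WPCA finds such a window by bisection and then runs the block power method on the filter, with growing
blocks as in \citet{LLL16}. It is given in Algorithm~\ref{algo:main}, and its guarantee is as follows.

\begin{algorithm}[t]
\caption{WPCA$(k,\delta)$}\label{algo:main}
\begin{algorithmic}[1]
\STATE start with an arbitrary estimate
\FOR{$b=2,4,8,\dots$ (an epoch of exactly $b$ samples; for a window, let $\delta'=\delta\min\{1,\tau'/b\}$)}
  \STATE \emph{Search}, on the first $b/2$ samples (if they run out, skip the rest of the epoch): $i\leftarrow0$
  \FOR{$j=1,2,\dots$}
    \STATE $w\leftarrow2^{-j}/k$
    \STATE $(\nu_s,Q^{(s)})\leftarrow\textsc{Probe}(sw,(s+1)w,\delta')$ for each integer $s$ with $|s-2i|\le3$ and $0\le s<2^j$
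    \STATE if $\nu_{s-1}=\nu_s=\nu_{s+1}=k$ for some $s$, select $(sw,(s+1)w)$, set $Q\leftarrow Q^{(s)}$, and end the search
    \STATE $i\leftarrow$ the largest probed $s\ge2i$ with $\nu_s\ge k$, or $2i$ if there is none
  \ENDFOR
  \STATE \emph{Refinement}, on the last $b/2$ samples, with the selected window: $m\leftarrow\lceil500\log(24k/\delta')\rceil$
  \WHILE{the remaining samples suffice for $m$ copies of the filter}
    \STATE $Q\leftarrow$ an orthonormal basis of $\hat HQ$, where $\hat H$ is the average of $m$ fresh copies
    \STATE $m\leftarrow2m$
  \ENDWHILE
  \STATE at the end of the epoch, make $Q$ the current estimate
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
WPCA makes one pass, stores $\cO(kd)$ numbers, and performs $\cO(kd)$ amortized operations per sample. Under
Assumption~\ref{as:A}, the following hold for every $\delta\in(0,1/2]$.
\begin{enumerate}
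\item For every $\rho\in(0,1)$ there is some
\begin{equation}\label{eq:N}
N\le\cO\left(\frac{\lambda}{\Delta^2}\left(\log r+\frac{\log(2k/\delta)}{\rho}\right)\right)
\end{equation}
such that, with probability at least $1-\delta$, we have $\Phi_n\le\rho$ for all $n\ge N$.
\item There is some $N_0\le\cO(\tau\log(2r/\delta))$ such that, with probability at least $1-\delta$,
\[
\Phi_n\le\cO\left(\frac{\lambda}{\Delta^2}\cdot\frac{\log(2k/\delta)+\log\log n}{n}\right)\quad\text{for all }n\ge N_0.
\]
\end{enumerate}
\end{theorem}

Table~\ref{tb:comp} places this bound beside the earlier ones. The rank enters only through a logarithm, and the
eigenvalues above $\lambda$ do not enter at all. As $r\le1/\lambda$, the bound stays finite when $d$ grows. The terms
$\log r$, $\log k$ and $\log(1/\delta)$ are added, and the memory does not depend on $\delta$. The bound is a worst-case
one for given $\lambda$ and $\Delta$. On benign distributions, variance-dependent bounds such as those of
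\citet{PRS26} and \citet{XL26} can be smaller once their burn-in is over.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
\hline
Algorithm & Samples & Restriction\\
\hline\hline
SPCA \citep{LLL16} & $(2^{1/\Delta}kd)^{\cO(1)}+\cO\big(\frac{k\log(1/\rho)}{\Delta^3\rho}\big)$ & fixed $\delta$, known gap\\
DBPCA \citep{LLL16} & $\tilde\cO\big(\frac{\lambda}{\Delta^3}(kd+\frac1\rho)\big)$ & fixed $\delta$, known gap\\
\citet{AL17} & $\tilde\cO\big(\frac{\lambda_1+\dots+\lambda_k}{\Delta^2\rho}\big)$ & shown for fixed $\delta$, known gap\\
\citet{HNW21} & $\tilde\cO\big(\frac1{\Delta^2}(\frac{k}{\delta^2}+\frac1\rho)\big)$ & known gap\\
\hline
WPCA (Theorem~\ref{thm:main}) & $\cO\big(\frac{\lambda}{\Delta^2}(\log r+\frac{\log(2k/\delta)}{\rho})\big)$ & none\\
any estimator (Theorem~\ref{thm:lower}) & $\Omega\big(\frac{\lambda}{\Delta^2}(\log r+\frac{\log(2k/\delta)}{\rho})\big)$ &
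$d\ge2k$, $k\lambda\le\frac12$, $\Delta\le\frac\lambda2$\\
\hline
\end{tabular}
\caption{Samples for spectral error $\rho$. The third row also controls the Frobenius error.}
\label{tb:comp}
\end{table}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf}

Fix $\eps=10^{-4}$. We first reduce the problem to one with a constant gap and bounded noise. The next lemma, proved in
Appendix~\ref{app:filter}, does this at no logarithmic cost.

\begin{lemma}\label{lem:filter}
For each window there is a random matrix $H\in\R^{d\times d}$, its filter, built from a fixed number $\Theta(\tau')$ of
samples and from private coins. It can be applied to a $d\times\ell$ matrix in one pass over those samples, with
$\cO(d\ell)$ memory and $\cO(d\ell)$ operations per sample. With $\bar H=\E H$, it satisfies:
\begin{enumerate}
\item $\|H\|\le1$, and $H^\top$ has the same distribution as $H$;
\item $\bar H=h(A)$ for a function $h:[0,1]\to[0,1]$ with $h\le\eps$ on $[0,\theta]$ and $h\ge1/2$ on $[\theta',1]$;
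\item $\E H^\top H\preceq\bar H$.
\end{enumerate}
\end{lemma}

The construction is classical, but its ingredients come from quantum computing. We exponentiate one sample at a time
\citep{LMR14,Campbell19}. We shape the response with a two-dimensional auxiliary register, as in quantum signal processing
\citep{LC17} and the coin-bias automaton of \citet{AD11}. The estimate on $h$ is a discrete adiabatic theorem in the manner
of \citet{Kato50}.

Let $\hat H$ be the average of $m$ independent copies of $H$, and let $F\in\R^{d\times\ell}$ be fixed with $\|F\|\le1$.
Lemma~\ref{lem:bern}, with $X=(H-\bar H)F$, $\sigma=1$ and $D=\ell$, gives
\begin{equation}\label{eq:avg}
\Pr\big[\|(\hat H-\bar H)F\|\ge t\big]\le12\ell\,e^{-mt^2/5}\qquad\text{for all }t>0,
\end{equation}
the case $t>2$ being trivial. So a reliable power step takes about $\log(2k/\delta)$ copies. We can afford this once we
are near $U$, but not for each of the roughly $\log r$ steps needed to get there. In that phase we must use a single copy
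per step, and a single copy can cancel all the progress made in some direction.

We avoid cancellation by keeping each iterate alongside its image. The second moment $Z$ of the iterate then follows
$Z\mapsto Z+BZB^\top$, where $B$ is the matrix applied, so it never decreases. Our key lemma, proved in
Appendix~\ref{app:gain}, shows that $\log Z$ increases at a definite rate, however ill-conditioned $Z$ may be.

\begin{lemma}\label{lem:gain}
Let $Z$ be a fixed positive definite matrix. Let $B$ be a random matrix with $\|B\|\le1$ such that $B^\top$ has the same
distribution as $B$. Put $D=\log(Z+BZB^\top)-\log Z$ and $\tilde D=D(I+D)^{-1}$. Then $0\preceq\tilde D\preceq I$,
$\tilde D\preceq D$, and for every unit vector $\bv$,
\[
\bv^\top\E[\tilde D]\,\bv\ge\tfrac16\big(\bv^\top\E[B]\,\bv\big)^2.
\]
\end{lemma}

The truncated gains $\tilde D$ are bounded and positive semidefinite. A matrix Chernoff bound therefore controls their sum
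in all $k$ directions at once, at an additive cost of $\log(k/\delta)$. The choice of $\log Z$ as a potential was
suggested by the trace inequalities of \citet{SBT17}.

Algorithm~\ref{algo:probe} simulates this recursion in small memory. It runs $\cO(k)$ groups of $\cO(1)$ vectors, and each
group sees the filter with the earlier groups projected out, as in the deflation of \citet{Sanger89}. If some leading
direction is rarely covered by the groups, Lemma~\ref{lem:gain} forces every group to grow. But a group can grow only by
occupying part of the leading eigenspace, and a $k$-dimensional space has no room for all of them. Hence every leading
direction is covered on average over time, and the Frequent Directions sketch of \citet{Liberty13} records that average.
Arguing against the residual of earlier learners is reminiscent of \citet{SG08}. Growth of the norm was used as a
certificate by \citet{PX24}, and a data-dependent start by \citet{Shamir16}. A different randomization of Oja's update was
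recently used for regret minimization \citep{Online26}.

\begin{algorithm}[t]
\caption{\textsc{Probe}$(\theta,\theta',\delta')$}\label{algo:probe}
\begin{algorithmic}[1]
\STATE $p\leftarrow k/\eps$, \ $q\leftarrow2+2/\eps$, \ $\ell\leftarrow36pq$, \ $T\leftarrow\lceil c_0\log(2kr'/\delta')\rceil$,
\ $m_0\leftarrow\lceil T/\theta'\rceil$, \ $F\leftarrow0\in\R^{d\times\ell}$
\STATE read $m_0$ samples, and form each column of $S_0^{(1)},\dots,S_0^{(p)}\in\R^{d\times q}$ as
$q^{-1/2}\big(d^{-1/2}\mathbf g+m_0^{-1/2}\sum_i g_i\bx_i\big)$, with its own standard Gaussian $\mathbf g\in\R^d$ and $g_i\in\R$
\FOR{$t=1,\dots,T$}
  \STATE $P_t^{(j)}\leftarrow$ the projector onto the span of $S_{t-1}^{(1)},\dots,S_{t-1}^{(j-1)}$, for $j=1,\dots,p+1$
  \STATE take one fresh copy $H_t$ of the filter, and let $B_t^{(j)}=(I-P_t^{(j)})H_t(I-P_t^{(j)})$
  \STATE $S_t^{(j)}\leftarrow\big[S_{t-1}^{(j)},\ B_t^{(j)}S_{t-1}^{(j)}\big]\,G_t^{(j)}$ for $j\le p$, with independent
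  $G_t^{(j)}\sim\mathcal N(0,1/q)^{2q\times q}$
  \STATE $C\leftarrow FF^\top+P_t^{(p+1)}/T$; choose the new $F$ so that $FF^\top$ is the positive part of $C-\lambda_{\ell+1}(C)I$
\ENDFOR
\STATE if $\|S_T^{(j)}\|_F^2\ge e^{4\eps T}$ for all $j\le p$, return $\nu=k+1$ and an arbitrary $Q$
\STATE $Y\leftarrow\hat HF$, where $\hat H$ is the average of $T$ fresh copies of the filter
\STATE return $\nu=\min\{k+1,\text{number of singular values of $Y$ above }2\eps\}$ and the top $k$ left singular vectors $Q$ of $Y$
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{algo:probe}, $c_0$ is a large constant, and $\lambda_{\ell+1}(C)=0$ if $\ell\ge d$. The projectors and
$C$ are stored in factored form, and $H_t$ is applied to all groups in the same pass. So the memory is $\cO(kd)$. Apart
from the filter, a round costs $\cO(k^2d)$ operations. WPCA only uses windows with $\theta'\le1/k$, so a round reads
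$\Omega(\tau')\ge\Omega(1/\theta')\ge\Omega(k)$ samples. The same accounting applies to the refinement, and this proves
the resource claims of the theorem. We prove the following in Appendix~\ref{app:probe}.

\begin{lemma}\label{lem:probe}
Let $\nu_-=\min\{k+1,\#\{i:\lambda_i\ge\theta'\}\}$ and $\nu_+=\#\{i:\lambda_i>\theta\}$. \textsc{Probe} reads
$\cO(\tau'\log(2kr'/\delta'))$ samples. With probability at least $1-\delta'$, its output satisfies
$\nu_-\le\nu\le\nu_+$, and it also satisfies $\sin(U,Q)\le1/2$ if $\hat\lambda\le\theta<\theta'\le\lambda$.
\end{lemma}

The cost of probing increases geometrically with the level of the bisection, so the last level dominates the search. The
refinement is a noisy power method \citep{HP14} with a constant gap. These two observations give the next two lemmas,
proved in Appendices~\ref{app:search} and~\ref{app:refine}. In both, $L=\log(2r/\delta)$, and $c_1\ge6000$ and $c_2$ are
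large constants.

\begin{lemma}\label{lem:search}
Consider an epoch with $b\ge c_1\tau L$. Except with probability $1344\,\delta\tau/b$, the search ends within $b/2$
samples, and its window and matrix satisfy $\hat\lambda\le\theta<\theta'\le\lambda$, $\tau/7\le\tau'\le96\tau$ and
$\sin(U,Q)\le1/2$.
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $b\ge c_1\tau L$, and condition on an outcome of the search as in Lemma~\ref{lem:search}. For any $u\ge0$, except
with probability $96\,\delta\tau/b+\delta e^{-u}/8$, the epoch outputs $Q$ with
$\sin(U,Q)^2\le c_2\tau(\log(2k/\delta)+u)/b$.
\end{lemma}

It remains to sum over epochs. Let $b_0\ge c_1\tau L$ be a power of two, and apply the two lemmas to each epoch $b=2^jb_0$,
$j\ge0$, with some $u=u_j$. The total failure probability is at most
\[
\frac{2880\,\delta\tau}{b_0}+\frac\delta8\sum_{j\ge0}e^{-u_j},
\]
which is at most $\delta$ whenever $\sum_je^{-u_j}\le2$. At time $n\ge2$, the last completed epoch has $n/4<b\le n$.

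For the first claim, let $b_0$ be the least power of two that is at least
$\max\{c_1\tau L,\ c_2\tau\log(2k/\delta)/\rho\}$, and let $u_j=j$. As $\log(2k/\delta)\ge1$, the epoch $2^jb_0$ has error
at most $\rho(1+j)/2^j\le\rho$. So $N=4b_0$ works, and it satisfies (\ref{eq:N}) because $L\le\log r+\log(2k/\delta)$.
For the second claim, let $b_0$ be the least power of two that is at least $c_1\tau L$, and let $N_0=4b_0$ and
$u_j=2\log(j+1)$. The epoch in use at time $n$ has $j+1\le\log_2n$, which gives the stated bound. This proves
Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

We now show that no term of Theorem~\ref{thm:main} can be dropped. An estimator here may be randomized, may store all the
data, and may know all the parameters.

\begin{theorem}\label{thm:lower}
Let $d\ge2k$, $k\lambda\le1/2$ and $0<\Delta\le\lambda/2$. Let $\mathcal D$ be the class of distributions that satisfy
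Assumption~\ref{as:A} with $\lambda_k=\lambda$ and $\lambda_{k+1}=\lambda-\Delta$.
\begin{enumerate}
\item Let $0<\rho\le1/9$ and $0<\delta\le1/8$. If an estimator has $\Pr[\Phi_n\le\rho]\ge1-\delta$ throughout
$\mathcal D$, then
\[
n\ge\Omega\left(\frac{\lambda}{\Delta^2}\left(\log r+\frac{\log(2k/\delta)}{\rho}\right)\right).
\]
\item For every sequence of estimators and every $N_0\ge3$, some distribution in $\mathcal D$ has
\[
\Pr\Big[\Phi_n\le\frac{\tau\log\log n}{256\,n}\text{ for all }n\ge N_0\Big]<\frac12.
\]
\end{enumerate}
\end{theorem}

The first part is a counterpart, for the spectral error and high confidence, of Theorem~6 of \citet{AL17}. The second
part follows the classical argument of \citet{Farrell64}.

\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose $\chi^2(\cX\,\|\,\cX_0)\le\chi$, and let $E$ be an event determined by $n$ samples and the estimator's coins. The
Cauchy--Schwarz inequality gives $\Pr_{\cX}[E]^2\le(1+\chi)^n\Pr_{\cX_0}[E]$. Hence
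\begin{equation}\label{eq:com}
\Pr\nolimits_{\cX}[E]\ge1/2\quad\Longrightarrow\quad\Pr\nolimits_{\cX_0}[E]\ge e^{-n\chi}/4.
\end{equation}

Let $\mu=2\lambda-\Delta\le1/k$ and $\beta=2\Delta/\mu\le2/3$. Given angles $\varphi_1,\dots,\varphi_k$, let
$\bx=\cos\vartheta\,\be_j+\sin\vartheta\,\be_{k+j}$, where $(j,\vartheta)$ has density
$\mu(1+\beta\cos2(\vartheta-\varphi_j))/(2\pi)$ on $\{1,\dots,k\}\times[0,2\pi)$. With the remaining probability let
$\bx=0$. In the $j$-th plane the covariance has eigenvalues $\lambda$ and $\lambda-\Delta$, with leading direction
$\varphi_j$, so the distribution is in $\mathcal D$. Let $\cX_0$, with principal subspace $U_0$, have all angles zero. Let
$\cX_{j,\varphi}$ differ from it only in $\varphi_j=\varphi$. Then
\begin{equation}\label{eq:chi}
\chi^2(\cX_{j,\varphi}\,\|\,\cX_0)\le\frac{\mu\beta^2}{1-\beta}\cdot2\sin^2\varphi\le\frac{16\sin^2\varphi}{\tau}.
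\end{equation}

Take $\sin\varphi=3\sqrt\rho$. The principal subspaces of $\cX_0,\cX_{1,\varphi},\dots,\cX_{k,\varphi}$ are at pairwise
distance $3\sqrt\rho$, so the corresponding success events are disjoint. By (\ref{eq:com}) and (\ref{eq:chi}),
$\delta\ge(k/4)e^{-144n\rho/\tau}$. As $\delta\le1/8$, this gives $n\ge\Omega(\tau\log(2k/\delta)/\rho)$.

Next let $m=\min\{d,\lfloor1/(2\lambda)\rfloor\}\ge r/4$. If $m<8k$, the bound just proved is already
$\Omega(\tau\log r)$. Otherwise, let $\cX_0'$ put total mass $\lambda$ on $\pm\be_i$ for $i<k$, total mass
$\lambda-\Delta$ on $\pm\be_i$ for $k\le i\le m$, and the rest, which is at least $1/2$, on the origin. The two signs are
equally likely. For $k\le j\le m$, let $\cX_j'\in\mathcal D$ be obtained by moving mass $\Delta$ from the origin to
$\pm\be_j$. Then $\chi^2(\cX_j'\,\|\,\cX_0')\le\Delta^2/(\lambda-\Delta)+2\Delta^2\le3/\tau$. The principal subspaces of
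the $\cX_j'$ are at pairwise distance one, so (\ref{eq:com}) gives $1\ge(m-k+1)e^{-3n/\tau}/4$. Thus
$n\ge(\tau/3)\log(7m/32)\ge\Omega(\tau\log r)$, and the first part follows.

Suppose that the second part fails for some estimators and some $N_0$. Let $n_i=32^i$ and
$w_i=(\tau\log\log n_i/(256n_i))^{1/2}$. Choose $i_0$ so that $n_{i_0}\ge N_0$ and $w_{i+1}\le w_i/4\le1/16$ for all
$i\ge i_0$. For $j\ge i_0$, let $E_j$ be the event that $j$ is the first index $i\ge i_0$ with
$\sin(U_0,Q_{n_i})>2w_i$. These events are disjoint, and $E_j$ is determined by $n_j$ samples. Under $\cX_{1,\varphi}$ with
$\sin\varphi=4w_j$, the assumed guarantee implies $E_j$ by the triangle inequality. So (\ref{eq:com}) and (\ref{eq:chi})
give $\Pr_{\cX_0}[E_j]\ge1/(4\log n_j)$. These probabilities have an infinite sum, a contradiction.

\section{Comparison with the Two Families}\label{sec:cmp}

One may ask whether a better choice of learning rates or block sizes would also give (\ref{eq:N}). For $k=1$, consider any
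method that starts from a uniformly random direction and, at its $j$-th update, multiplies by $\alpha_jI+F_j$ and
normalizes. Here $F_j$ is the empirical covariance of $m_j\ge1$ fresh samples, and the output is the last iterate. We call
the method \emph{scheduled} if the numbers $\alpha_j\ge0$ and $m_j$ are fixed in advance. They may depend on the
distribution, on $n$ and on $\delta$. Oja's algorithm, including SPCA, has $m_j=1$ and learning rate $1/\alpha_j$. Block
power methods, including DBPCA, have $\alpha_j=0$.

\begin{theorem}\label{thm:sep}
Let $\bx=(\cos\vartheta,\sin\vartheta)$, where $\vartheta$ has density $(1+\frac12\cos2\vartheta)/(2\pi)$, so that
$\lambda=5/8$ and $\hat\lambda=3/8$. Every scheduled method has $\Pr[\Phi_n\ge1/2]\ge e^{-\cO(\sqrt n)}$ for every $n\ge1$.
\end{theorem}

So as $\delta\to0$, both families need $\Omega(\log^2(1/\delta))$ samples to reach error $1/4$ on this distribution, while
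WPCA needs $\cO(\log(1/\delta))$.

\subsection{Proof of Theorem~\ref{thm:sep}}

Identify a direction with an angle in $\R/\pi\mathbb Z$. Say that its law has \emph{floor} $f$ if it dominates $f$ times
the uniform law. Give update $j$ the \emph{strength} $\gamma_j=\min\{1,1/\alpha_j\}$. We prove the following in
Appendix~\ref{app:floor}.

\begin{lemma}\label{lem:floor}
Update $j$ turns a floor $f$ into a floor $fe^{-\cO(\gamma_j)}$. A run of consecutive updates that has total strength in
$[32,33]$ and uses $m$ samples leaves a floor $e^{-\cO(m)}$, from any starting direction.
\end{lemma}

Going backward from the last update, cut the updates into such runs, leaving an initial piece of strength below $32$. If
there are at least $\lceil\sqrt n\rceil$ runs, then one of the last $\lceil\sqrt n\rceil$ uses at most $\sqrt n$ samples.
It leaves a floor $e^{-\cO(\sqrt n)}$, and the updates after it have total strength $\cO(\sqrt n)$. If there are fewer
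runs, then the whole schedule has strength $\cO(\sqrt n)$, and the initial floor is one. In both cases the output has floor
$e^{-\cO(\sqrt n)}$. Half of all directions have error at least $1/2$, which proves the theorem.

\section{Conclusion}

For bounded data with an eigengap, and in the range of Theorem~\ref{thm:lower}, restricting the memory to $\cO(kd)$
changes the minimax sample complexity of PCA by at most a constant factor. This holds at every rank, accuracy and
confidence, and the algorithm needs neither the spectrum nor an error goal. No scheduled member of the two classical
families has this property.

The result is theoretical. The constants in WPCA are very large, we have not tried to reduce them, and we report no
experiments. It would be useful to have a simple method with the same guarantee. We also do not know whether a guarantee
this sharp holds for general $k$ without an eigengap.

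\appendix

\section{Proof of Lemma~\ref{lem:bern}}\label{app:bern}

Theorem~7.3.1 of \citet{Tropp15} states the following. Let $S$ be a sum of independent mean-zero matrices of norm at most
$R$. Let $V_1\succeq\E SS^\top$ and $V_2\succeq\E S^\top S$, and put $v=\max\{\|V_1\|,\|V_2\|\}$. Then for
$s\ge\sqrt v+R/3$,
\[
\Pr[\|S\|\ge s]\le\frac{4(\tr V_1+\tr V_2)}{v}\exp\Big(-\frac{s^2/2}{v+Rs/3}\Big).
\]
Take the exact variances of $S=\sum_iX_i$, and raise the top eigenvalue of $V_2$ to $m\sigma$. Then $v=m\sigma$, and the
prefactor is at most $4(2D+1)\le12D$. With $R=2\sigma$ and $s=mt$, the exponent is
$-mt^2/(\sigma(2+4t/3))\le-mt^2/(5\sigma)$. If the condition on $s$ fails, then $y=mt^2/\sigma$ satisfies
$y<\sqrt y+4/3$. In that case $y<4$ and the claimed bound exceeds one.

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, with $\sigma_3=\mathrm{diag}(1,-1)$, and set
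\[
w=\theta'-\theta,\qquad\kappa=4/\eps,\qquad\beta=\frac{w}{\kappa^3\theta'},\qquad
m=\Big\lceil\frac{\kappa^2}{\beta w}\Big\rceil=\lceil\kappa^5\tau'\rceil.
\]
For $a\in[0,1]$ write $1-a+ae^{\ii\beta}=\varrho(a)e^{\ii\psi(a)}$, with $\varrho(a)>0$ and $0\le\psi(a)\le\beta$. Then
\begin{equation}\label{eq:rhopsi}
1-a\beta^2\le\varrho(a)^2=1-2a(1-a)(1-\cos\beta)\le1,\qquad
\frac{d\psi}{da}=\frac{\sin\beta}{\varrho(a)^2}\ge\sin\beta.
\end{equation}

\paragraph{Construction.}
Replace each sample $\bx$ by $\by=\bx/\|\bx\|$ with probability $\|\bx\|^2$, and by $\by=0$ otherwise. Then $\by\by^\top$
is a projector with mean $A$. Define unitary matrices on $\C^d\otimes\C^2$ by
\[
W(\by)=\big(I\otimes e^{-\ii\psi(\theta')\sigma_3}\big)\big(I+\by\by^\top\otimes(e^{\ii\beta\sigma_3}-I)\big),\qquad
R_t=I\otimes\frac{tI+\ii\kappa\sigma_1}{\sqrt{t^2+\kappa^2}}.
\]
Let $V_t=W(\by_{2t})R_tW(\by_{2t-1})$ and $V=V_m\cdots V_1$. Let $V'$ be an independent copy of $V$. Let $J$ be the
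isometry $\bv\mapsto\bv\otimes\xi_0$, where $\xi_0=(1,1)/\sqrt2$. The filter is
\[
H=\tfrac12(I+K),\qquad K=\operatorname{Re}\big(J^*V'^*(I\otimes\sigma_3)VJ\big),
\]
with the real part taken entrywise. It uses $4m=\Theta(\tau')$ samples. To apply it to a real $d\times\ell$ matrix, apply
the factors from right to left, labeling the samples of $V'$ in reverse order of arrival, and then take the real part. Each
factor costs $\cO(d\ell)$ operations and memory.

We have $\|K\|\le1$, and exchanging $V$ with $V'$ transposes $K$. This gives the first property. The third follows from
$H^\top H=\frac14(I+K+K^\top+K^\top K)\preceq\frac12(H+H^\top)$.

\paragraph{The mean.}
Suppose $A\bv=a\bv$. Put $\phi=\psi(a)-\psi(\theta')$, $s=\sin2\phi$ and $c=\cos2\phi>0$. Then $\E W(\by)$ acts on
$\bv\otimes\C^2$ as $\varrho(a)e^{\ii\phi\sigma_3}$. Since $\sigma_1$ and $\sigma_3$ anticommute, $\E V_t$ acts there as
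$\varrho(a)^2\,\mathcal U_t$, where
\[
\mathcal U_t=\frac{tc\,I+\ii(\kappa\sigma_1+ts\,\sigma_3)}{\sqrt{t^2+\kappa^2}}
\]
is unitary. Let $\xi_t=\mathcal U_t\xi_{t-1}$, and let $\bz_t\in\R^3$ be the unit vector with coordinates
$z_{t,i}=\xi_t^*\sigma_i\xi_t$. In particular $\bz_0=(1,0,0)$. By independence, $\bar H=h(A)$ with
\[
h(a)=\tfrac12\big(1+\varrho(a)^{4m}z_{m,3}\big)\in[0,1].
\]
The matrix $\mathcal U_t$ rotates $\bz_{t-1}$ about the axis $(\kappa,0,ts)$. In Rodrigues' form,
\begin{equation}\label{eq:rod}
\bz_t-\bz_{t-1}=\frac1{tc}\,(\bz_t+\bz_{t-1})\times(\kappa,0,ts).
\end{equation}

\paragraph{Above the window.}
Let $E_t=\kappa z_{t,1}+ts\,z_{t,3}$. A rotation preserves the component along its axis, so $E_t=E_{t-1}+s\,z_{t-1,3}$,
with $E_0=\kappa$. If $s\,z_{j,3}\ge0$ for all $j<t$, then $E_t\ge\kappa$, and hence
$ts\,z_{t,3}\ge\kappa(1-z_{t,1})\ge0$. By induction,
\begin{equation}\label{eq:sign}
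s\,z_{t,3}\ge0\quad\text{for all }t.
\end{equation}
For $a>\theta'$ we have $s>0$, so $z_{m,3}\ge0$. For $a=\theta'$ we have $s=0$ and $\bz_m=\bz_0$. Thus $h\ge1/2$ on
$[\theta',1]$.

\paragraph{Below the window.}
Let $a\le\theta$. By (\ref{eq:rhopsi}) we have $s<0$ and $|s|\ge\sin(2w\sin\beta)\ge\beta w$, so $m|s|\ge\kappa^2$. We
show that $\bz_t$ follows the unit axis
\[
\bn(t)=\frac{(\kappa,0,ts)}{(\kappa^2+t^2s^2)^{1/2}},\qquad\text{whose derivative is}\qquad
\bn'(t)=\frac{\kappa s\,(-ts,0,\kappa)}{(\kappa^2+t^2s^2)^{3/2}}.
\]
The angle $\alpha(t)=\arctan(ts/\kappa)$ of this axis moves by at most $\pi/2$, and $|\alpha'|$ is decreasing and at most
$1/\kappa$. So $\|\bn'\|\le1/\kappa$, and $\int_0^\infty\|\bn''\|\le\int_0^\infty(|\alpha''|+\alpha'^2)\le3/\kappa$.

We use $\bn(t+1)\cdot\bz_{t+1}=\bn(t+1)\cdot\bz_t$, then the trapezoid rule, and then $\bn'(0)\cdot\bz_0=0$, to get
\[
\bn(m)\cdot\bz_m-1=\sum_{t=0}^{m-1}\big(\bn(t+1)-\bn(t)\big)\cdot\bz_t
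=\frac12\sum_{t=1}^m\bn'(t)\cdot(\bz_t+\bz_{t-1})-\frac12\bn'(m)\cdot\bz_m+\mathrm{err},
\]
where $|\mathrm{err}|\le\frac12\int_0^\infty\|\bn''\|\le3/(2\kappa)$. The second coordinate of (\ref{eq:rod}) shows that
\[
\bn'(t)\cdot(\bz_t+\bz_{t-1})=\omega_t\,(z_{t,2}-z_{t-1,2}),\qquad
\omega_t=\frac{c\,\kappa st}{(\kappa^2+t^2s^2)^{3/2}}.
\]
The weights $\omega_t$ have one sign, and $|\omega_t|$ is unimodal and at most $1/(2\kappa)$. Summation by parts bounds
the absolute value of the sum by $2\max_t|\omega_t|\le1/\kappa$. Therefore $\bn(m)\cdot\bz_m\ge1-3/\kappa$.

The first coordinate of $\bn(m)$ is at most $\kappa/(m|s|)\le1/\kappa$, so $|z_{m,3}|\ge1-4/\kappa$. By (\ref{eq:sign}),
$z_{m,3}$ is negative. Moreover, (\ref{eq:rhopsi}) and $m\le2\kappa^2/(\beta w)$ give
$\varrho(a)^{4m}\ge1-2m\theta'\beta^2\ge1-4/\kappa$. Hence $h(a)\le\frac12(1-(1-4/\kappa)^2)\le4/\kappa=\eps$.

\section{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

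For a fixed $B$ with $\|B\|\le1$, write $D(B)=\log(Z+BZB^\top)-\log Z$. The logarithm is operator monotone, so
$D(B)\succeq0$, and the two order relations follow. We first prove that for all vectors $\ba$ and $\bb$,
\begin{equation}\label{eq:bilin}
|\ba^\top B\bb|\le\|\bb\|\sqrt{\tfrac12\ba^\top D(B)\ba}+\|\ba\|\sqrt{\tfrac12\bb^\top D(B^\top)\bb}.
\end{equation}

For $s>0$ let $X=Z/s$, $\Pi=(I+X)^{-1}$ and $\Pi'=(I+X+BXB^\top)^{-1}$. The resolvent formula for the logarithm gives
$D(B)=\int_0^\infty(\Pi-\Pi')\,ds/s$. Expanding the right side verifies the identity
\[
\Pi-\Pi'=(\Pi-\Pi')\Pi^{-1}(\Pi-\Pi')+\Pi'(\Pi'^{-1}-\Pi^{-1})\Pi'.
\]
Since $\Pi^{-1}\succeq I$ and $\Pi'^{-1}-\Pi^{-1}=BXB^\top$, we get
\begin{equation}\label{eq:two}
\ba^\top(\Pi-\Pi')\ba\ge\|(\Pi-\Pi')\ba\|^2+\|X^{1/2}B^\top\Pi'\ba\|^2.
\end{equation}
Let $\dot\Pi=s\,d\Pi/ds=X\Pi^2$. As $s$ runs from $0$ to $\infty$, $\Pi$ runs from $0$ to $I$. So
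\begin{equation}\label{eq:split}
\ba^\top B\bb=\int_0^\infty(\Pi\ba)^\top B\dot\Pi\bb\,\frac{ds}s+\int_0^\infty(\Pi\bb)^\top B^\top\dot\Pi\ba\,\frac{ds}s.
\end{equation}
The first integrand equals
\[
\big((\Pi-\Pi')\ba\big)^\top BX\Pi^2\bb+\big(X^{1/2}B^\top\Pi'\ba\big)^\top X^{1/2}\Pi^2\bb.
\]
By (\ref{eq:two}), $\|B\|\le1$ and $(X^2+X)\Pi^4=X\Pi^3$, its absolute value is at most
$(\ba^\top(\Pi-\Pi')\ba)^{1/2}(\bb^\top X\Pi^3\bb)^{1/2}$. Also $\int_0^\infty X\Pi^3\,ds/s=I/2$, because
$\int_0^\infty(1+x)^{-3}dx=1/2$. By the Cauchy--Schwarz inequality, the first integral in (\ref{eq:split}) is bounded by
the first term of (\ref{eq:bilin}). The same argument, applied to $B^\top$, bounds the second integral by the second term.

Now let $\bv$ be a unit vector, and take $\ba=(I+D(B))^{-1}\bv$ and $\bb=(I+D(B^\top))^{-1}\bv$. Both have norm at most
one. Write $g(B)=\bv^\top D(B)(I+D(B))^{-1}\bv$. Then
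\[
g(B)=\|\bv-\ba\|^2+\ba^\top D(B)\ba,\qquad g(B^\top)=\|\bv-\bb\|^2+\bb^\top D(B^\top)\bb.
\]
By (\ref{eq:bilin}) and the Cauchy--Schwarz inequality,
\[
|\bv^\top B\bv|\le\|\bv-\ba\|+\|\bv-\bb\|+|\ba^\top B\bb|\le\sqrt{\tfrac32g(B)}+\sqrt{\tfrac32g(B^\top)}.
\]
So $(\bv^\top B\bv)^2\le3g(B)+3g(B^\top)$. Taking expectations, and using $\E g(B^\top)=\E g(B)$ and Jensen's inequality,
proves the lemma.

\section{Proof of Lemma~\ref{lem:probe}}\label{app:probe}

The procedure reads $m_0+\cO(T\tau')=\cO(T\tau')$ samples, since $1/\theta'\le\tau'$. Let $\hat A$ be the empirical
covariance of the first $m_0$ samples, and let $Z_0=\hat A+I/d$. Given these samples, the initial columns are independent
$\mathcal N(0,Z_0/q)$ vectors. For the analysis, define
\[
Z_0^{(j)}=Z_0,\qquad Z_t^{(j)}=Z_{t-1}^{(j)}+B_t^{(j)}Z_{t-1}^{(j)}B_t^{(j)\top},\qquad
M=\frac1T\sum_{t=1}^TP_t^{(p+1)}.
\]
Let $\mathcal E$ be the span of the top $\nu_-$ eigenvectors of $A$, and let $P_+$ be the projector onto the top $\nu_+$.
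Write $\E_{t-1}$ for expectation given everything before round $t$, which determines $P_t^{(j)}$ and $Z_{t-1}^{(j)}$. We
drop the superscript $(j)$ when the group is fixed. Each step below excludes an event of small probability, and we add
these probabilities at the end.

\paragraph{Step 1: if all groups grow, then $\nu_+\ge k+1$.}
Let $\omega_t^{(j)}=\tr\big(P_+(P_t^{(j+1)}-P_t^{(j)})\big)$, so that $\sum_j\omega_t^{(j)}\le\nu_+$. The residual
$R=(I-P_t^{(j)})S_{t-1}$ satisfies $RR^\top\preceq\|S_{t-1}\|_F^2(P_t^{(j+1)}-P_t^{(j)})$. By Lemma~\ref{lem:filter},
$\E H^\top H\preceq\eps I+P_+$. As $\E G_tG_t^\top=I$, it follows that
\[
\E_{t-1}\|S_t\|_F^2\le\|S_{t-1}\|_F^2+\E_{t-1}\|H_tR\|_F^2\le(1+\eps+\omega_t^{(j)})\|S_{t-1}\|_F^2.
\]
So $\|S_t\|_F^2\exp(-\eps t-\sum_{i\le t}\omega_i^{(j)})$ is a supermartingale, with initial mean $\E\tr Z_0\le2$. By
Markov's inequality, except with probability $2pe^{-\eps T}$, every group has
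\[
\|S_T^{(j)}\|_F^2\le\exp\Big(2\eps T+\sum_{t}\omega_t^{(j)}\Big).
\]
If every group reaches $e^{4\eps T}$, then $\sum_t\omega_t^{(j)}\ge2\eps T$ for each $j$. Summing over $j$ gives
$\nu_+\ge2\eps p=2k\ge k+1$.

\paragraph{Step 2: each group keeps up with $Z_T$.}
Fix $j$. Condition on all samples, on the coins of the filters, and on the Gaussian variables of groups $1,\dots,j-1$.
This fixes $Z_0$ and $B_1,\dots,B_T$, and it leaves the Gaussian variables of group $j$ independent. Define $\Psi_T=I$ and
$\Psi_{t-1}=\Psi_t+B_t^\top\Psi_tB_t$, so that $\tr(\Psi_0Z_0)=\tr Z_T$. Let $\eta_t=\tr(S_t^\top\Psi_tS_t)$ for $t\ge0$,
and let $\eta_{-1}=\tr Z_T$.

For $t\ge1$ we have $\eta_t=\tr(G_t^\top\Gamma G_t)$, where
$\Gamma=[S_{t-1},B_tS_{t-1}]^\top\Psi_t[S_{t-1},B_tS_{t-1}]$ has trace $\eta_{t-1}$. So given the earlier Gaussian
variables, $\eta_t/\eta_{t-1}$ is a convex combination of $\chi^2_q/q$ variables. The same holds for $t=0$, with
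$\Gamma=Z_0^{1/2}\Psi_0Z_0^{1/2}$. By convexity of $1/x$, the conditional mean of $\eta_{t-1}/\eta_t$ is at most
$q/(q-2)=1+\eps$. Hence $\E[\eta_{-1}/\eta_T]\le(1+\eps)^{T+1}\le e^{2\eps T}$. Except with probability $pe^{-\eps T}$,
every group therefore has
\begin{equation}\label{eq:keep}
\|S_T^{(j)}\|_F^2\ge e^{-3\eps T}\tr Z_T^{(j)}.
\end{equation}

\paragraph{Step 3: the starting point.}
This step and the next are needed only if $\nu_-\ge1$. Let $\mu=\theta'/400$, and let $\Pi$ project onto the eigenvectors
of $\hat A$ with eigenvalue at least $\mu$. The vector $\by=(A+\mu I)^{-1/2}\bx$ has $\|\by\|^2\le1/\mu$,
$\E\by\by^\top\preceq I$ and $\E\|\by\|^2\le\min\{d,1/\mu\}\le400r'$. Apply Lemma~\ref{lem:bern} to
$\by\by^\top-\E\by\by^\top$, with $\sigma=1/\mu$, $D=400r'$ and $t=1/2$. Except with probability $4800r'e^{-T/8000}$, we
get $\hat A+\mu I\succeq\frac12(A+\mu I)$. Then every unit vector $\bv\in\mathcal E$ has
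\[
\frac{\|(I-\Pi)\bv\|^2}{2\mu}\le\bv^\top(\hat A+\mu I)^{-1}\bv\le\frac2{\theta'},
\]
so $\|(I-\Pi)\bv\|\le1/10$. The unit vector $\tilde\bv=\Pi\bv/\|\Pi\bv\|$ thus satisfies
\begin{equation}\label{eq:start}
\|\tilde\bv-\bv\|\le\tfrac16,\qquad\tilde\bv^\top(\log Z_0)\tilde\bv\ge\log(\mu+1/d)\ge-\log(400r')\ge-\eps T/2,
\end{equation}
where the last inequality holds for large $c_0$.

\paragraph{Step 4: a poorly covered direction makes all groups grow.}
Let $W$ be an orthonormal basis of $\Pi\mathcal E$. It is determined before round one and has at most $k+1$ columns. For a
fixed group, let $D_t=\log Z_t-\log Z_{t-1}$ and $X_t=W^\top D_t(I+D_t)^{-1}W$. Since $0\preceq X_t\preceq I$, we have
$e^{-X_t}\preceq I-(1-e^{-1})X_t$, and so $\log\E_{t-1}e^{-X_t}\preceq-(1-e^{-1})\E_{t-1}X_t$. Lieb's theorem gives
$\E\tr e^{\Theta+X}\le\tr e^{\Theta+\log\E e^X}$ for a fixed symmetric $\Theta$ and a random symmetric $X$
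\citep[Section~3.4]{Tropp15}. Hence $\tr\exp\sum_{i\le t}\big((1-e^{-1})\E_{i-1}X_i-X_i\big)$ is a supermartingale. Except
with probability $p(k+1)e^{-\eps T/2}$, every group has
\begin{equation}\label{eq:chern}
W^\top(\log Z_T-\log Z_0)W\succeq\sum_tX_t\succeq(1-e^{-1})\sum_t\E_{t-1}X_t-\frac{\eps T}2I.
\end{equation}
Given the past, $B_t$ has norm at most one and has the same law as $B_t^\top$. So Lemma~\ref{lem:gain} relates the
matrices $\E_{t-1}X_t$ and $\E_{t-1}B_t$ on all unit vectors at once. We may therefore use it, together with
(\ref{eq:chern}), on a vector chosen after the run.

Suppose that some unit $\bv\in\mathcal E$ has $\bv^\top M\bv<1/18$. Then in at least $T/2$ rounds we have
$\|P_t^{(j)}\bv\|\le\|P_t^{(p+1)}\bv\|\le1/3$ for all $j$. In such a round, (\ref{eq:start}) gives
$\|(I-P_t^{(j)})\tilde\bv-\bv\|\le1/2$. Since $\bar H\succeq\frac12\bv\bv^\top$, it follows that
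\[
\tilde\bv^\top\big(\E_{t-1}B_t^{(j)}\big)\tilde\bv\ge\tfrac12\big(\bv^\top(I-P_t^{(j)})\tilde\bv\big)^2\ge\tfrac18.
\]
By Lemma~\ref{lem:gain}, this round contributes at least $1/384$ to $\sum_t\E_{t-1}X_t$ in the direction $W^\top\tilde\bv$.
The other rounds contribute a nonnegative amount. As $(1-e^{-1})/768>8\eps$, the bounds (\ref{eq:start}) and
(\ref{eq:chern}) give, for every $j$,
\[
\log\tr Z_T^{(j)}\ge\tilde\bv^\top(\log Z_T^{(j)})\tilde\bv\ge7\eps T.
\]
By (\ref{eq:keep}), every group then reaches $e^{4\eps T}$.

\paragraph{Step 5: the output.}
If every group reaches $e^{4\eps T}$, the procedure returns $k+1$. By Step~1 this lies in $[\nu_-,\nu_+]$, and
$\hat\lambda>\theta$, so nothing is claimed about $Q$.

Otherwise, Step~4 gives $\bv^\top M\bv\ge1/18$ for all unit $\bv\in\mathcal E$. We recall the argument of
\citet{Liberty13}. A shrinkage by $s=\lambda_{\ell+1}(C)$ subtracts a matrix that lies between $0$ and $sI$ and has trace
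at least $\ell s$. The shrinkages therefore sum to at most $\tr(M)/\ell\le pq/\ell=1/36$, and
$M-I/36\preceq FF^\top\preceq M\preceq I$. So $\|F\|\le1$, and $\|F^\top\bv\|\ge1/6$ for all unit $\bv\in\mathcal E$.

By (\ref{eq:avg}), $\|Y-\bar HF\|\le\eps$ except with probability $12\ell e^{-\eps^2T/5}$. The space $\mathcal E$ is
invariant under $\bar H$, whose eigenvalues on it are at least $1/2$. So $Y$ has at least $\nu_-$ singular values that are
at least $1/12-\eps>2\eps$. Also $\|(I-P_+)Y\|\le2\eps$, so at most $\nu_+$ singular values exceed $2\eps$. Thus
$\nu_-\le\nu\le\nu_+$. If $\hat\lambda\le\theta<\theta'\le\lambda$, then $\nu_-=\nu_+=k$ and $P_+=UU^\top$, so
$\sin(U,Q)\le2\eps/(1/12-\eps)\le1/2$.

The excluded events have total probability $\cO(k^2r')e^{-\Omega(T)}$, which is at most $\delta'$ for large $c_0$.

\section{Proof of Lemma~\ref{lem:search}}\label{app:search}

Imagine that the search has an unlimited supply of samples. We follow it for as long as every probe satisfies the
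conclusion of Lemma~\ref{lem:probe}. On such a run, $\nu_s\ge k$ implies $\lambda>sw$, $\nu_s<k$ implies
$\lambda<(s+1)w$, and $\nu_s\le k$ implies $\hat\lambda<(s+1)w$.

We claim that each level begins with $2iw\le\lambda\le(2i+4)w$. This holds at the first level, where $i=0$ and
$\lambda\le1/k=2w$. Let $i'$ be the index chosen at the end of a level. Either $i'=2i$ or $\nu_{i'}\ge k$, so
$\lambda\ge i'w$. If $i'+1$ was probed, then $\nu_{i'+1}<k$ and $\lambda<(i'+2)w$. If it was not, then $i'+1$ equals
$2i+4$ or $2^j$, and $\lambda\le(i'+1)w$. Halving $w$ gives the claim for the next level.

If the search ends at $s$, then $\nu_{s-1}=k$ gives $\hat\lambda<sw$, and $\nu_{s+1}=k$ gives $\lambda>(s+1)w$. So the
selected window lies in the gap, and $\sin(U,Q)\le1/2$. Let $J$ be the first level with $w\le\Delta/4$. Its width exceeds
$\Delta/8$, because $\Delta\le1/k$. At level $J$, the three windows with indices
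$\lfloor\lambda/w\rfloor-3,\dots,\lfloor\lambda/w\rfloor-1$ are probed and lie in $[\hat\lambda,\lambda]$. All three
return $k$, so the search ends by level $J$.

By the claim, a window probed at level $j\le J$ has $\lambda/7\le\max\{w,\lambda-6w\}\le\theta'\le\lambda+4w$. Hence
$r'\le7r$ and
\[
\tau'\le\frac{\lambda}{w^2}+\frac4w\le96\cdot2^{j-J}\tau\le b.
\]
The selected window also has $w\le\Delta$, so $\tau'\ge\tau/7$.

There are at most seven probes per level, each on fresh samples and each with $\delta'=\delta\tau'/b$. Summing over the
possible positions of the first incorrect probe, the probability that one occurs is at most
$7\cdot192\,\delta\tau/b=1344\,\delta\tau/b$. As $k\le r$, a probe reads $\cO(\tau'(L+\log(eb/\tau')))$ samples, and this
expression increases with $\tau'$ on $(0,b]$. The total is therefore $\cO(\tau(L+\log(b/\tau)))$. This is at most $b/2$
when $b\ge c_1\tau L$ and $c_1$ is large.

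\section{Proof of Lemma~\ref{lem:refine}}\label{app:refine}

Write $L_0=\log(2k/\delta)$ and $x=b/\tau$, so that $x\ge c_1L_0$. The second half of the epoch has room for
$m_*=\Theta(x)$ copies of the filter. Block $i$ uses $m_i=2^{i-1}m_1$ copies, where $m_1\le\cO(L_0+\log x)$. For large
$c_1$ we have $m_1\le m_*$. The number $J\ge1$ of completed blocks is determined by $b$ and the window, and it satisfies
$m_J>m_*/4$.

Let $Q^i$ be the matrix after block $i$, and let $\hat H_i$ be the average used in that block. Put $e_i=\sin(U,Q^i)$ and
$\zeta_i=\|(\hat H_i-\bar H)Q^{i-1}\|$. We apply (\ref{eq:avg}) twice, conditionally on $Q^{i-1}$. First, all $\zeta_i$ are
at most $1/10$, except with probability $\sum_i12ke^{-m_i/500}\le\delta'\le96\,\delta\tau/b$. Second, except with
probability $\delta e^{-u}/8$,
\begin{equation}\label{eq:zeta}
\zeta_i^2\le\frac{5\,(\log(96k/\delta)+u+J-i+1)}{m_i}\qquad\text{for all }i\le J.
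\end{equation}

Suppose $e_{i-1}\le1/2$. Since the window lies in the gap, the smallest singular value of $\hat H_iQ^{i-1}$ is at least
$\frac12\cdot\frac{\sqrt3}2-\frac1{10}\ge\frac14$, while $\|(I-UU^\top)\hat H_iQ^{i-1}\|\le\eps e_{i-1}+\zeta_i$. So
\[
e_i\le e_{i-1}/8+4\zeta_i\le1/2.
\]
As $e_0\le1/2$, this holds for all $i$. Unrolling it and using (\ref{eq:zeta}) with $m_i=2^{i-J}m_J$, we get
\[
e_J\le8^{-J}+4\sum_{i=1}^J8^{i-J}\zeta_i\le\frac{2m_1}{m_*}+\cO\left(\sqrt{\frac{L_0+u}{m_*}}\right).
\]
Finally, $(m_1/m_*)^2\le\cO((L_0^2+\log^2x)/x^2)\le\cO(L_0/x)$, because $1\le L_0\le x$. Thus
$e_J^2\le\cO((L_0+u)/x)$, as claimed.

\section{Proof of Lemma~\ref{lem:floor}}\label{app:floor}

The law of $m$ samples dominates $2^{-m}$ times the law of $m$ uniform points on the circle. With uniform points, rotation
invariance shows that each update adds to the angle an increment that is independent of the past.

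Consider the first claim. A positive definite matrix with condition number $\kappa$ acts on angles as a bijection with
derivative at most $\kappa$, so it turns a floor $f$ into $f/\kappa$. If $\alpha_j\ge1$, then $\kappa\le1+\gamma_j$, and we
are done. If $\alpha_j<1$, then $\gamma_j=1$, and it suffices to lose a constant factor. For $m_j\ge128$, we have
$\E\|F_j-A\|_F^2\le1/m_j$. So with probability at least $1/2$ we have $\|F_j-A\|\le1/8$ and hence $\kappa\le3$. For
$m_j<128$, we pass to uniform points at a cost of $2^{-128}$, and these preserve the uniform law.

For the second claim, pass to uniform points at a cost of $2^{-m}$. With probability at least $3^{-m_j}$, all points of
block $j$ lie within angle $\pi/6$ of its first point, modulo $\pi$. Then $F_j$ has trace one and an eigenvalue of at least
$3/4$. The condition number $\kappa\in(1,\infty]$ of $\alpha_jI+F_j$ then satisfies $\kappa\ge1+2\gamma_j/5$ and
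$1-1/\kappa\le\gamma_j$. The event is rotation invariant. So given the event and $\kappa$, the angle $\varphi$ from the
iterate to the top eigenvector of $F_j$ is uniform on $[-\pi/2,\pi/2)$.

The increment is $g(\varphi)=\varphi-\arctan(\kappa^{-1}\tan\varphi)$. This function is odd. On $[-\pi/4,\pi/4]$ it has
$0\le g'\le1-1/\kappa\le\gamma_j$, and
\[
g(\pi/4)=\arctan\frac{1-1/\kappa}{1+1/\kappa}\ge\arctan\frac{\gamma_j}6\ge\frac{\gamma_j}8.
\]
So the conditional law of the increment has density at least $1/(\pi\gamma_j)$ on $[-\gamma_j/8,\gamma_j/8]$. That is, it
dominates $1/(4\pi)$ times the uniform law on this interval.

The run has at most $m$ updates. Its total increment therefore dominates $e^{-\cO(m)}$ times the law of a sum of
independent centered uniform variables, whose half-widths add up to some $a\in[4,5]$. This sum has a symmetric unimodal
density, and it lies in $[3a/4,a]$ with probability at least $8^{-m}$. Its density is thus at least $8^{-m}/2$ on $[-3,3]$,
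an interval that covers $\R/\pi\mathbb Z$. This gives a floor of $e^{-\cO(m)}$.

\end{document}
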